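# Learning Nash Equilibria with Bracketing

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning an approximate Nash equilibrium of an $n$-player game from payoff feedback takes exponentially many rounds in general. When the opponents' total influence on each player is bounded, a constant regret is attainable in $O(\log n)$ rounds, but the best such constant and the benefit of additional rounds were unknown. We answer both questions for two-action games at every influence level. At influence $1$, an $\varepsilon$-equilibrium takes $O(\log n)$ rounds for $\varepsilon>1/8$, $\tilde\Theta(n)$ rounds for $1/9<\varepsilon<1/8$, and $2^{\Omega(n/\log n)}$ rounds for $\varepsilon<1/9$. With $k$ adaptive batches and $n\to\infty$, the optimal regret is exactly $1/(8\cos^2\frac{\pi}{k+3})$. In our methods, each player uses only its own noisy rewards to narrow an interval of mixed strategies. Our lower bounds hold even for centralized, randomized learners with exact payoffs. Finally, we show that with many actions the first threshold moves from $1/8$ to $3/4$.

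## 1 Introduction

A basic question in multi-agent learning is how the time needed to learn an equilibrium grows with the number of agents. In general games it grows exponentially, even for two actions and constant accuracy [2, 4, 17]. In many large systems, however, a small change in everyone's behavior changes each payoff only slightly. Under such a condition, Goldberg, Marmolejo-Cossío, and Wu [11] showed that players who see only their own rewards can approach regret $1/8$ in logarithmically many rounds.

This leaves open whether $1/8$ is a real barrier, how quickly it can be approached, and where the exponential regime begins. The known exponential lower bounds concern much smaller accuracies or much stronger interactions.

**Contribution.** We answer these questions for two-action games with total influence at most $L$, for every $L>0$. Define

$$
\varepsilon_{\rm fast}=\begin{cases}\frac L8,&L\le2,\\[2pt] \frac12-\frac1{2L},&L\ge2,\end{cases}
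\qquad
\varepsilon_{\rm hard}=\begin{cases}\frac L9,&L\le\frac32,\\[2pt] \frac{\sqrt{L^2+4}-2}{2L},&L\ge\frac32.\end{cases}
$$

The number of rounds needed to learn an $\varepsilon$-equilibrium falls into three regimes.

| Accuracy | Rounds | Theorems |
|---|---|---|
| $\varepsilon>\varepsilon_{\rm fast}$ | $O(\log n)$, in $O(1)$ batches | 1 |
| $\varepsilon_{\rm hard}<\varepsilon<\varepsilon_{\rm fast}$ | $O(n\log n)$ and $\Omega(n/\log n)$ | 2, 3 |
| $\varepsilon<\varepsilon_{\rm hard}$ | $2^{\Omega(n/\log n)}$ | 4 |

We also find the optimal accuracy for every fixed number of batches, and the limit of the first threshold as the number of actions grows.

### 1.1 Notations and preliminaries

We write $\operatorname{clip}(x,I)$ for the projection of $x$ onto an interval $I$. Hidden constants may depend on $L$, $\varepsilon$, and the number of actions, but not on $n$.

**Games and influence.** A game has $n$ players, $m$ actions per player, and payoffs $u_i\colon[m]^n\to[0,1]$, extended to mixed profiles by expectation. A mixed profile $p$ is an *$\varepsilon$-equilibrium* if every regret $\max_b u_i(b,p_{-i})-u_i(p)$ is at most $\varepsilon$. Let
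$$\operatorname{osc}_j f(a)=\max_{b,b'}|f(b,a_{-j})-f(b',a_{-j})|.$$
The class $\mathcal G(n,m,L)$ consists of the games with *total influence* at most $L$, meaning that $\sum_{j\ne i}\operatorname{osc}_j u_i(a)\le L$ for all $i$ and $a$. Such games satisfy (Appendix A)
$$|u_i(b,p_{-i})-u_i(b,p'_{-i})|\le L\max_j \mathrm{TV}(p_j,p'_j).\tag{1}$$

A game is *$\lambda$-large* if $\operatorname{osc}_ju_i\le\lambda$ for all $j\neq i$, so every game is $1$-large. The class $\mathcal G(n,m,1)$ contains all $1/n$-large games. It also contains all polymatrix games with payoffs in $[0,1]$, in which $u_i(a)=\sum_{j\ne i}u_{ij}(a_i,a_j)$.

**Learning.** In each *round*, a pure profile $a$ is played and each player $i$ receives a reward in $[0,1]$ with conditional mean $u_i(a)$. A *batch* is a set of rounds chosen before any of their rewards are seen. A method *learns* an $\varepsilon$-equilibrium if it outputs one with probability at least $2/3$ in every game of the class. It is *completely uncoupled* if each player uses only its own actions and rewards.

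A *probe* of a mixed profile $p$ with accuracy $\delta$ gives each player $i$ estimates of all $u_i(b,p_{-i})$ within $\delta/2$. One completely uncoupled batch of $O(\log(n/\gamma))$ rounds implements a probe with failure probability $\gamma$ (Appendix A).

**Two actions.** For $m=2$, label the actions $\pm1$ and identify a mixed profile with its mean $x\in[-1,1]^n$. Let $D_i(x)=u_i(1,x_{-i})-u_i(-1,x_{-i})\in[-1,1]$. By (1),
$$\|D(x)-D(x')\|_\infty\le L\|x-x'\|_\infty.$$
With $d=D_i(x)$, the regret of player $i$ is $\frac12\max\{d(1-x_i),-d(1+x_i)\}$. For $c>0$, it is at most $c/2$ exactly when $\mathrm{lo}(d)\le x_i\le\mathrm{hi}(d)$, where
$$\mathrm{lo}(d)=\begin{cases}\max\{-1,1-c/d\},&d>0,\\-1,&d\le0,\end{cases}\qquad \mathrm{hi}(d)=-\mathrm{lo}(-d).$$
Both functions are nondecreasing, and $\mathrm{lo}\le\mathrm{hi}$.

**The thresholds.** For $r\in[0,1]$, define
$$\omega(r)=\min\{1,Lr\},\qquad \psi(r)=(1-r)\,\omega(r),\qquad g_c(r)=\Big(1-\frac c{\omega(r)}\Big)_+,$$
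with $g_c(0)=0$. The map $g_c$ is continuous and nondecreasing, and it vanishes near $0$. For $r>0$, we have $g_c(r)<r$ if and only if $\psi(r)<c$.

The function $\psi$ is concave, being a minimum of two concave functions, and $\max\psi=2\varepsilon_{\rm fast}$. Set $\rho=1/3$ if $L\le3/2$, and $\rho=(L+2-\sqrt{L^2+4})/(2L)$ otherwise. In the second case, $L\rho\le1\le2L\rho$ and $L\rho(1-\rho)=1-2\rho$. In both cases $\psi(\rho)=\psi(2\rho)=2\varepsilon_{\rm hard}$, so concavity gives
$$\psi\ge2\varepsilon_{\rm hard}\ \text{ on }[\rho,2\rho],\qquad \psi\le2\varepsilon_{\rm hard}\ \text{ on }[0,\rho]\cup[2\rho,1].\tag{2}$$

### 1.2 Prior works

**Learning from payoffs.** Regret testing [8, 9] reaches approximate equilibria by completely uncoupled random search, without efficient rates. The study of payoff-query complexity was developed in [7]. Large games, also called Lipschitz games, are studied in [1].

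The closest work is [11]. For $1/n$-large two-action games, it attains regret $1/8+O(1/k)$ with $k$ probes, by an argument that needs only (1), and it improves slightly on $1/8$ by using communication. It also treats other largeness parameters and more actions. The constants $\varepsilon_{\rm fast}$ and $\varepsilon_{\rm many}$ (Section 5) go back to that work as upper bounds for large games. To our knowledge, their optimality under bounded total influence, the exact rate, and the threshold $\varepsilon_{\rm hard}$ are new.

**Fixed-point iterations.** For $L=1$, the map $D$ is nonexpansive in $\|\cdot\|_\infty$, and its fixed points are $1/8$-equilibria. The Halpern iteration [12, 18] therefore also gives regret $1/8+O(1/k)$. We instead maintain a box that contains an acceptable response to each of its points, an approximate analogue of the prep sets of [19]. Passing from an invariant set to its central points is the device behind Kirk's fixed-point theorem [15].

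**Complexity lower bounds.** Exponential query bounds for Brouwer fixed points were proved for deterministic algorithms in [13] and for randomized algorithms in [2]. They underlie the bounds for Nash equilibria in [2, 4, 17], which were transferred to Lipschitz games in [10] by replacing players with populations.

For two-action polymatrix games, regret below $2\sqrt{73}-17\approx0.088$ is PPAD-hard [5], and regret $0.191$ is attainable in polynomial time [14]. Our exponential bound borrows the amplification chains, purification trees, and unary feedback of [5]. We also use hidden chains [3, 16] and randomized smoothing [6] from optimization.

## 2 Bracketed Response

A *box* is a product $B=\prod_i[B_i^-,B_i^+]\subseteq[-1,1]^n$. Its *radius* is half its longest side. Given $c$, we call $B$ *closed* if
$$B_i^+\ge\mathrm{lo}(D_i(x))\quad\text{and}\quad B_i^-\le\mathrm{hi}(D_i(x))\qquad\text{for all }x\in B\text{ and all }i.$$
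A closed box of radius $0$ is a $c/2$-equilibrium.

Suppose $B$ has radius at most $r$, and let $0<\delta<c$. One step of *Bracketed Response* probes the midpoint of $B$, which gives player $i$ an estimate $d_i$ of $D_i$ with error at most $\delta$. It then computes a new box $\tilde B$ and a new radius bound $\tilde r$:
$$
\begin{aligned}
d_i^\pm&=\operatorname{clip}\big(d_i\pm(Lr+\delta),[-1,1]\big),\\
\tilde B_i^+&=\operatorname{clip}\big(\mathrm{lo}(d_i^+),B_i\big),\\
\tilde B_i^-&=\operatorname{clip}\big(\min\{\mathrm{lo}(d_i^+),\mathrm{hi}(d_i^-)\},B_i\big),\\
\tilde r&=g_{c-\delta}(r).
\end{aligned}\tag{Brk}
$$
The radius bounds do not depend on the game, so Brk is completely uncoupled. Writing $g_c^k$ for the $k$-fold composition, define
$$\varepsilon_k=\tfrac12\inf\{c\in(0,1]: g_c^k(1-c)=0\}.$$

**Theorem 1.** *Let $k\ge1$ and $\varepsilon_k<\varepsilon<1/2$. Then Brk learns an $\varepsilon$-equilibrium in $\mathcal G(n,2,L)$ with $k$ batches of $O(\log (kn))$ rounds each. Moreover, $\varepsilon_k\to\varepsilon_{\rm fast}$ as $k\to\infty$. For $L=1$,*
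$$\varepsilon_k=\frac1{8\cos^2\frac\pi{k+3}}=\frac18+\frac{\pi^2}{8k^2}+O(k^{-3}).$$

Thus the excess over $1/8$ improves from $O(1/k)$ to $O(1/k^2)$. Theorem 3 shows that $\varepsilon_k$ is optimal for every $k$ and $L$.

*Proof outline.* One probe confines $D_i$ to $[d_i^-,d_i^+]$ on the whole box. An interval of radius $\tilde r$ contains an acceptable response to every value in that range. Each step therefore preserves closedness, and after $k$ steps the box is a point. The full proof is in Appendix B. ∎

## 3 Convergence when $\varepsilon\le\varepsilon_{\rm fast}$

Below $\varepsilon_{\rm fast}$, the radius bounds of Brk stall. If $c-\delta>2\varepsilon_{\rm hard}$, however, (2) shows that they can stall only between $\rho$ and $2\rho$. We cross this range by restricting play to the center of the box.

*Centered Bracketed Response* (Cen-Brk) first runs Brk from $[-1,1]^n$ until the radius bound is at most $2\rho$. Call the resulting box $A$. It then repeats the following epoch.

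1. Form the center $C_i=A_i\cap[A_i^+-2\rho,\;A_i^-+2\rho]$, which has radius at most $\rho$.
2. Run Brk from $C$ with $r=\rho$ until the radius bound is $0$. Call the resulting point $x$.
3. Probe $x$ to obtain $d_i$, and set $\ell_i=\mathrm{lo}(d_i-\delta)$ and $h_i=\mathrm{hi}(d_i+\delta)$.
4. Propose the profile $y$ with $y_i=\operatorname{clip}(x_i,[\ell_i,h_i])$.
5. Replace $A_i$ by $A_i\cap[\ell_i-2\rho,\;h_i+2\rho]$.

**Theorem 2.** *Let $\varepsilon_{\rm hard}<\varepsilon<1/2$, $\delta=(\varepsilon-\varepsilon_{\rm hard})/4$, and $c=2\varepsilon_{\rm hard}+2\delta$. The initialization and each epoch of Cen-Brk use $O(1)$ probes. In a $\lambda$-large game of $\mathcal G(n,2,L)$ with accurate probes, all but at most $2\lambda n/\delta$ of the proposals are $\varepsilon$-equilibria. Hence Cen-Brk, stopped at a random epoch, learns an $\varepsilon$-equilibrium in $O(\lceil\lambda n\rceil\log n)$ rounds.*

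The method is completely uncoupled except for the shared choice of the stopping epoch. Taking $\lambda=1$ gives $O(n\log n)$ rounds for the whole class.

Two special cases improve on the earlier guarantees. For the $1/n$-large games of [11], any regret above $1/9$ is reached in $O(\log n)$ rounds. For two-action polymatrix games, probes can be computed directly, so any fixed regret above $1/9$ is attainable in polynomial time, compared with $0.191$ in [14].

*Proof outline.* The point $x$ is an approximate equilibrium subject to the constraint $C$, so a dissatisfied player sits at an endpoint of $C_i$. Since $x$ is within $2\rho$ of all of $A$, this one observation shows that the opposite end of $A_i$ is never needed, and Step 5 removes it. The total length available for removal is at most $2n$. The full proof is in Appendix C. ∎

## 4 Complexity lower bound

Both results of this section hold for centralized, randomized learners that observe the exact payoffs of all players.

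### 4.1 Lower bound on the number of batches

**Theorem 3.** *Consider learning an $\varepsilon$-equilibrium in $\mathcal G(n,2,L)$ as $n\to\infty$.*

*(a) If $k$ is fixed and $0<\varepsilon<\varepsilon_k$, then every learner with $k$ batches needs $2^{\Omega(n)}$ rounds.*

*(b) If $0<\varepsilon<\varepsilon_{\rm fast}$, then every learner with polynomially many rounds needs $\Omega(n/\log n)$ batches. In particular, every learner needs $\Omega(n/\log n)$ rounds.*

*Proof outline.* We arrange the players in a chain of groups with hidden preferred actions. A group's preferences become visible only when the preceding group follows its own, so each batch uncovers at most one group. In an equilibrium, the correlation with the hidden actions passes down the chain through the same map $g_c$ that governs Brk. The full proof is in Appendix D. ∎

### 4.2 Exponential lower bound

**Theorem 4.** *If $0<\varepsilon<\varepsilon_{\rm hard}$, then learning an $\varepsilon$-equilibrium in $\mathcal G(n,2,L)$ requires $2^{\Omega(n/\log n)}$ rounds.*

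The factor $2$ in (2) explains why Theorems 2 and 4 meet. Above $\varepsilon_{\rm hard}$, halving the radius crosses the entire range in which Brk can stall. Below it, the equilibrium conditions can double a signal.

*Proof outline.* A chain of constant length turns a signal of size $\rho$ into one of size $2\rho$. This is enough to split any real value into two values of which at least one is a clean bit. Trees of such splits encode the input of an arbitrary Lipschitz map, and feedback forces that input to be an approximate fixed point. The full proof is in Appendix D. ∎

## 5 Games with many actions

Define
$$\varepsilon_{\rm many}=\int_0^1\min\{1,2Ls\}\,ds=\begin{cases}L,&L\le\frac12,\\ 1-\frac1{4L},&L\ge\frac12.\end{cases}$$

**Theorem 5.** *(a) If $\varepsilon>\varepsilon_{\rm many}$, then for every $m$ a completely uncoupled method learns an $\varepsilon$-equilibrium in $\mathcal G(n,m,L)$ with $O(1)$ batches and $O(\log n)$ rounds.*

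*(b) If $0<\varepsilon<\varepsilon_{\rm many}$, then there is an $m$, independent of $n$, for which every learner with polynomially many rounds needs $n^{\Omega(1)}$ batches. This holds even for centralized, randomized learners with exact payoffs.*

Part (a) is the block-update argument of [11], which we include for completeness. Part (b) shows that its constant, $3/4$ for $L=1$, cannot be improved uniformly in $m$. Both parts are proved in Appendix E.

## 6 Conclusion

For two-action games of bounded total influence, the cost of learning an equilibrium jumps twice as the accuracy increases: from at most logarithmic to nearly linear, and from nearly linear to exponential. Both thresholds can be read from the scalar function $\psi$, and methods in which each player sees only its own rewards attain them. A natural next step is to find the counterpart of $\psi$ for a fixed number $m\ge3$ of actions.

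## A Preliminaries

**Proof of (1).** Let $p^t=(1-t)p+tp'$. By multilinearity,
$$\Big|\frac d{dt}u_i(b,p^t_{-i})\Big|\le\sum_{j\ne i}\mathrm{TV}(p_j,p_j')\,\mathbb E_{a\sim p^t}\operatorname{osc}_ju_i(b,a_{-i}).$$
Integrating over $t\in[0,1]$ gives (1). For a $\lambda$-large two-action game, the same bound gives
$$\|D(x)-D(x')\|_\infty\le\lambda\|x-x'\|_1.\tag{3}$$

**Implementing a probe.** Each player repeatedly samples from $(1-\beta)p_i+\beta\,\mathrm{Unif}$, where $\beta=\min\{1,\delta/(4L)\}$. By (1), this changes the payoff of each action by at most $\delta/4$. The importance-weighted rewards are unbiased for the perturbed payoffs and lie in $[0,m/\beta]$. By the Azuma–Hoeffding inequality, $O(m^2\beta^{-2}\delta^{-2}\log(nm/\gamma))$ rounds estimate all of them within $\delta/4$ with probability $1-\gamma$.

**Lemma 1.** *(a) If $y>0$ and $d-d'\le2y$, then $\mathrm{lo}(d)-\mathrm{hi}(d')\le2(1-c/y)_+$.*

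*(b) If $\kappa\ge0$, $\omega(r)>c+\kappa$, and $d\ge\omega(r)-\kappa$, then $\mathrm{lo}(d)\ge g_{c+\kappa}(r)$.*

*Proof.* (a) If $\mathrm{lo}(d)=-1$ or $\mathrm{hi}(d')=1$, the left side is nonpositive. Otherwise $d>0>d'$, and the left side equals
$$2-\frac cd-\frac c{|d'|}\le2-\frac{4c}{d-d'}\le2-\frac{2c}y.$$

(b) We have
$$\mathrm{lo}(d)\ge\frac{\omega(r)-\kappa-c}{\omega(r)-\kappa}\ge\frac{\omega(r)-\kappa-c}{\omega(r)}.\qquad∎$$

The next lemma converts a Lipschitz function of population statistics into a function of bounded total influence.

**Lemma 2.** *Fix $J,w,\eta>0$. Let $S_1,\dots,S_q$ be functions of the pure profile. Suppose that each depends on at most $M$ players, that $\operatorname{osc}_jS_v\le w/M$ for all $j,v$, and that each player affects at most $J$ of them. Let $\phi\colon\mathbb R^q\to\mathbb R$ be $1$-Lipschitz in $\|\cdot\|_\infty$. Define $\bar\phi(s)=\mathbb E\,\phi(s+\xi)$, where $\xi$ has independent Laplace coordinates of scale $\sigma=\eta/(1+\ln q)$. If $M\ge C\log(2q)$ for a suitable $C=C(J,w,\eta)$, then:*

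*(i) $|\bar\phi-\phi|\le\eta$ everywhere;*

*(ii) $\mathbb E_{a\sim p}|\bar\phi(S(a))-\phi(\mathbb E_pS)|\le2\eta$ for every mixed profile $p$;*

*(iii) $\sum_j\operatorname{osc}_j(\bar\phi\circ S)(a)\le(1+\eta)w$ for every $a$.*

*Proof.* Part (i) follows from $\mathbb E\|\xi\|_\infty=\sigma\sum_{v=1}^q1/v\le\eta$.

By the bounded-differences inequality, each $S_v$ is sub-Gaussian with variance proxy $w^2/(4M)$. Hence
$$\mathbb E\|S-\mathbb E_pS\|_\infty\le w\sqrt{\ln(2q)/(2M)}\le\eta,$$
which together with (i) gives (ii).

For (iii), let $s=S(a)$ and $\pi_v=\mathbb E|\partial_v\phi(s+\xi)|$. The gradient of $\phi$ exists almost everywhere and has $\ell_1$-norm at most $1$, so $\sum_v\pi_v\le1$. If $\|s'-s\|_1\le Jw/M$, the densities of $s'+\xi$ and $s+\xi$ have ratio at most $e^{Jw/(M\sigma)}\le1+\eta$. Therefore $|\partial_v\bar\phi(s')|\le(1+\eta)\pi_v$ on this $\ell_1$-ball.

All values of $S$ obtained by changing $a_j$ lie in the ball, so
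$$\operatorname{osc}_j(\bar\phi\circ S)(a)\le(1+\eta)\frac wM\sum_{v:\ j\text{ affects }S_v}\pi_v.$$
Summing over $j$ counts each $v$ at most $M$ times. ∎

## B Omitted proofs in Section 2

For boxes $B\subseteq C$, say that $B$ is *closed in $C$* if, for all $x\in B$ and all $i$,
$$B_i^+\ge\min\{\mathrm{lo}(D_i(x)),C_i^+\},\qquad B_i^-\le\max\{\mathrm{hi}(D_i(x)),C_i^-\}.$$
Every box is closed in itself. Being closed in $[-1,1]^n$ is the same as being closed.

**Lemma 3.** *Let $B$ be closed in $C$ and have radius at most $r$. After one step of Brk with an accurate probe, $\tilde B\subseteq B$ is closed in $C$ and has radius at most $g_{c-\delta}(r)$.*

*Proof.* The case $r=0$ is trivial, so assume $r>0$. By construction, $\tilde B$ is a nonempty sub-box of $B$. For $x\in B$, the Lipschitz bound gives $d_i^-\le D_i(x)\le d_i^+$. Therefore
$$\tilde B_i^+\ge\min\{\mathrm{lo}(d_i^+),B_i^+\}\ge\min\{\mathrm{lo}(D_i(x)),C_i^+\},$$
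$$\tilde B_i^-\le\max\{\mathrm{hi}(d_i^-),B_i^-\}\le\max\{\mathrm{hi}(D_i(x)),C_i^-\}.$$

Next, $d_i^+-d_i^-\le2(\omega(r)+\delta)$. Since clipping is nonexpansive, Lemma 1(a) gives
$$\frac{\tilde B_i^+-\tilde B_i^-}2\le\frac{(\mathrm{lo}(d_i^+)-\mathrm{hi}(d_i^-))_+}2\le\frac{(\omega(r)+\delta-c)_+}{\omega(r)+\delta}\le g_{c-\delta}(r).\qquad∎$$

**Proof of Theorem 1.** Let $c=2\varepsilon$, and choose $\delta>0$ with $c'=c-\delta>2\varepsilon_k$. The quantity $g_c^k(1-c)$ is nonincreasing in $c$, so $g^k_{c'}(1-c')=0$.

Since $|D_i|\le1$, the box $[c-1,1-c]^n$ is closed. Start Brk from this box with $r=1-c'$, and give each probe failure probability $1/(3k)$. If all probes are accurate, Lemma 3 shows that the $k$-th box is closed and has radius $0$. It is therefore an $\varepsilon$-equilibrium.

For the limit, first suppose $c>\max\psi$. Then $g_c(r)<r$ on $(0,1]$. Since $g_c$ is continuous and vanishes near $0$, its iterates reach $0$ in finitely many steps. If instead $c<\max\psi$, there is an $r_*>0$ with $r_*\le g_c(r_*)\le1-c$, and monotonicity gives
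$$g_c^k(1-c)\ge r_*\qquad\text{for all }k.\tag{4}$$
Hence $\varepsilon_k\to\varepsilon_{\rm fast}$.

Finally, let $L=1$ and $c=1/(4\cos^2\vartheta)$ with $0<\vartheta\le\pi/3$. As long as they are positive, the iterates $r_t=g_c^t(1-c)$ satisfy
$$r_t=\frac{\sin((t+3)\vartheta)}{2\cos\vartheta\,\sin((t+2)\vartheta)}.$$
This follows by induction from $r_{-1}=1$, the recursion $r_{t+1}=1-c/r_t$, and the identity $2\cos\vartheta\sin(j\vartheta)=\sin((j+1)\vartheta)+\sin((j-1)\vartheta)$. Thus $r_k>0$ exactly when $(k+3)\vartheta<\pi$, which gives the formula for $\varepsilon_k$. ∎

## C Omitted proofs in Section 3

**Proof of Theorem 2.** Since $c-\delta>2\varepsilon_{\rm hard}$, (2) gives $g_{c-\delta}(r)<r$ on $(0,\rho]\cup[2\rho,1]$. The initialization and Step 2 therefore end after numbers of probes that depend only on $L$ and $\varepsilon$.

Assume that all probes are accurate. By Lemma 3, the initial box $A$ is closed and has radius at most $2\rho$. We analyze an epoch that starts with these two properties.

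*The center.* If $A_i$ has length $w\le4\rho$, then $C_i$ contains the midpoint of $A_i$ and has length $\min\{w,4\rho-w\}\le2\rho$. By Lemma 3, the box $\{x\}$ is closed in $C$. The definition of $C$ gives $\|x-x'\|_\infty\le2\rho$ for every $x'\in A$. Accuracy of the last probe gives
$$\mathrm{lo}(D_i(x)-2\delta)\le\ell_i\le\mathrm{lo}(D_i(x))\le\mathrm{hi}(D_i(x))\le h_i\le\mathrm{hi}(D_i(x)+2\delta).\tag{5}$$

*Step 5 preserves closedness.* Since $A$ is closed, $A_i$ meets $[\mathrm{lo}(D_i(x)),\mathrm{hi}(D_i(x))]$. By (5), the new interval is nonempty.

For $x'\in A$, we have $|D_i(x)-D_i(x')|\le2\omega(\rho)$. Lemma 1(a) and the inequality $g_c(\rho)\le\rho$ give
$$\mathrm{hi}(D_i(x'))\ge\mathrm{lo}(D_i(x))-2\rho\ge\ell_i-2\rho,$$
$$\mathrm{lo}(D_i(x'))\le\mathrm{hi}(D_i(x))+2\rho\le h_i+2\rho.$$
Together with the closedness of $A$, these inequalities show that the new box is closed.

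*Corrections shorten the box.* Suppose $y_i>x_i$. Then $y_i=\ell_i$, and
$$x_i<\ell_i\le\mathrm{lo}(D_i(x))\le A_i^+.$$
Since $\{x\}$ is closed in $C$, we must have $x_i=C_i^+=\min\{A_i^+,A_i^-+2\rho\}$. As $x_i<A_i^+$, it follows that $x_i=A_i^-+2\rho$. Step 5 therefore raises $A_i^-$ by exactly
$$\ell_i-2\rho-A_i^-=y_i-x_i.$$
The case $y_i<x_i$ is symmetric. Summing over players and epochs gives
$$\sum_{\text{epochs}}\|y-x\|_1\le2n.\tag{6}$$

*Regret.* Since $y_i\in[\ell_i,h_i]$, (5) implies
$$(D_i(x)-2\delta)(1-y_i)\le c,\qquad -(D_i(x)+2\delta)(1+y_i)\le c.$$
If $\lambda\|y-x\|_1\le\delta$, then $|D_i(y)-D_i(x)|\le\delta$ by (3). In that case, every regret at $y$ is at most $c/2+3\delta=\varepsilon$. By (6), the condition fails in at most $2\lambda n/\delta$ epochs.

Finally, stop at an epoch chosen uniformly from the first $\lceil12\lambda n/\delta\rceil$, and make the total failure probability of the probes at most $1/6$. The output is an $\varepsilon$-equilibrium with probability at least $2/3$, and each probe takes $O(\log n)$ rounds. ∎

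## D Omitted proofs in Section 4

Throughout this section, $c=2\varepsilon$. In all constructions, unused players have constant payoffs and affect no one.

### D.1 Proof of Theorem 3

Choose $c'\in(c,2\varepsilon_k)$ in case (a), and $c'\in(c,2\varepsilon_{\rm fast})$ in case (b). Let $r_t=g_{c'}^t(1-c')$. Then $r_0,\dots,r_k$ are positive, so $\omega(r_t)>c'$ for $t<k$. Choose $\eta\in(0,r_k)$ with $2L\eta\le c'-c$. In case (b), (4) allows us to choose $\eta$ independently of $k$.

*The game.* Form groups $G_0,\dots,G_k$ of $M=\lfloor n/(k+1)\rfloor$ players each. In both cases, we will have $M\ge\eta^{-2}$ for large $n$. Draw independent uniform signs $\theta_i$, and define
$$S_t(a)=\frac1M\sum_{j\in G_t}\theta_ja_j,\qquad \phi(s)=\operatorname{clip}(L(s-\eta),[0,1]).$$
The payoffs are
$$u_i(a)=\begin{cases}\frac12(1+\theta_ia_i),&i\in G_0,\\[2pt] \frac12\big(1+\theta_ia_i\,\phi(S_{t-1}(a))\big),&i\in G_t,\ t\ge1.\end{cases}$$
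At most $M$ opponents affect $u_i$, each by at most $L/M$. The game thus lies in $\mathcal G(n,2,L)$.

*Equilibria.* We claim that every $\varepsilon$-equilibrium $x$ satisfies $S_t(x)\ge r_t$ for all $t\le k$. For $i\in G_0$, we have $\theta_iD_i=1$, so $\theta_ix_i\ge1-c\ge r_0$.

Suppose the claim holds for some $t<k$. Since $\mathbb E_{a\sim x}|S_t(a)-S_t(x)|\le M^{-1/2}\le\eta$, each $i\in G_{t+1}$ has
$$\theta_iD_i(x)=\mathbb E_{a\sim x}\phi(S_t(a))\ge\omega(r_t)-2L\eta.$$
Lemma 1(b) with $\kappa=c'-c$ gives $\theta_ix_i\ge r_{t+1}$. This proves the claim, and in particular $S_k(x)>\eta$.

*Hiding.* Fix the random seed of a learner with $k$ batches and $N$ rounds. Consider a simulated run in which, during batch $b$, all groups $G_t$ with $t\ge b$ receive payoff $1/2$. The answers in batch $b$ then depend only on the signs of $G_0,\dots,G_{b-1}$. Consequently, the profiles in batch $b$ are independent of the signs of $G_t$ for $t\ge b-1$, and the output $x$ is independent of the signs of $G_k$.

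By Hoeffding's inequality, except with probability
$$(N+1)(k+1)e^{-M\eta^2/2},\tag{7}$$
we have $S_k(x)\le\eta$, and $S_t(a)\le\eta$ for every profile $a$ in batch $b$ and every $t\ge b-1$. On this event all simulated answers are correct. The real run then coincides with the simulated run, and its output is not an $\varepsilon$-equilibrium.

In case (a), (7) tends to $0$ whenever $N\le e^{\gamma n}$ for a small constant $\gamma>0$. In case (b), it tends to $0$ for polynomial $N$ and $k=\lfloor\gamma n/\log n\rfloor$ with $\gamma$ small enough. Averaging over the seed and the signs gives a fixed game in which the learner succeeds with probability less than $2/3$. ∎

### D.2 Proof of Theorem 4

We use the following result.

**Fact 1** (Babichenko [2], extending [13]). *There are constants $\Lambda,\varepsilon_0>0$ with the following property. Suppose that a randomized algorithm, given oracle access to any $F\colon[0,1]^d\to[0,1]^d$ that is $\Lambda$-Lipschitz in $\|\cdot\|_\infty$, finds a point $Y$ with $\|F(Y)-Y\|_\infty\le\varepsilon_0$ with probability at least $1/2$. Then it makes $2^{\Omega(d)}$ queries in the worst case.*

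Let $\kappa=\varepsilon_{\rm hard}-\varepsilon>0$, so that $2\varepsilon_{\rm hard}=c+2\kappa$. A *network* consists of nodes $v=1,\dots,q$ and functions $\phi_v\colon\mathbb R^q\to[-1,1]$. Each $\phi_v$ is $L$-Lipschitz in $\|\cdot\|_\infty$ and does not depend on coordinate $v$. A vector $s$ *solves* the network if, for every $v$, every $r\in[\rho,2\rho]$, and both signs,
$$\pm\phi_v(s)\ge\omega(r)\quad\Longrightarrow\quad\pm s_v\ge r+\kappa.\tag{8}$$
We first encode $F$ in a network and then realize the network as a game.

**Step 1: gates.** A *gate* is a chain of $\lceil\rho/\kappa\rceil$ nodes. Its *output* is the value of its last node divided by $\rho$. Let $z$ denote the vector of gate outputs.

Each gate has an *input function* $H$, a $1$-Lipschitz function of the outputs of the other gates. Its first node has $\phi_v=\operatorname{clip}(L\rho H(z),[-1,1])$. Each later node has $\phi_v=\operatorname{clip}(Ls_{v'},[-1,1])$, where $v'$ is the preceding node. These functions are $L$-Lipschitz in $s$.

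If $H(z)\ge1$ in a solution, then (8) and induction show that the $j$-th node has value at least $\min\{\rho+j\kappa,2\rho\}$. The negative case is symmetric. Thus
$$\pm H(z)\ge1\quad\Longrightarrow\quad\pm\text{output}\ge2.\tag{9}$$

**Step 2: purification.** Call an output *pure* if its absolute value is at least $2$. Let $K\ge\max\{2,(\Lambda+1)/(2\varepsilon_0)\}$ be a constant power of two. For each $j\in[d]$, build a complete binary tree of gates with $K$ leaves. The two children of a gate with output $\zeta$ have input functions $\zeta+1$ and $\zeta-1$.

By (9), a pure parent has two pure children of the same sign. An arbitrary parent has at least one pure child: the first if $\zeta\ge0$, and the second if $\zeta\le0$. Hence, in a solution, each tree has at most one impure leaf, and a pure root passes its sign to all leaves.

**Step 3: feedback.** Write $z_{j1},\dots,z_{jK}$ for the leaf outputs of tree $j$. Let $\nu_j(z)$ be the second smallest of their absolute values, and define
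$$Y_j(z)=\frac1K\sum_{l=1}^K\operatorname{clip}\Big(\frac{1+z_{jl}}2,[0,1]\Big),\qquad W(z)=\operatorname{clip}\Big(\min_j\nu_j(z)-1,[0,1]\Big).$$
Give the root of tree $j$ the input function
$$H_j(z)=\operatorname{clip}\Big(\frac{F_j(Y(z))-Y_j(z)}{\varepsilon_0},\,[-W(z),W(z)]\Big).$$

We check that $H_j$ is $1$-Lipschitz. The function $W$ is $1$-Lipschitz. Near a point with $W>0$, all but at most one of the summands in each $Y_j$ are constant, so $Y$ is locally $1/(2K)$-Lipschitz. By the choice of $K$, the function $H_j$ is locally the median of three $1$-Lipschitz functions there. This gives the bound along any segment on which $W>0$.

If instead the segment from $z$ to $z'$ contains a point $z''$ with $W(z'')=0$, then
$$|H_j(z)-H_j(z')|\le W(z)+W(z')\le\|z-z''\|_\infty+\|z''-z'\|_\infty=\|z-z'\|_\infty.$$

In a solution, $W=1$ by Step 2. If $F_j(Y)-Y_j\ge\varepsilon_0$, then $H_j=1$, so the root and all leaves of tree $j$ are at least $2$. This forces $Y_j=1$, contradicting $F_j\le1$. Likewise, $F_j(Y)-Y_j\le-\varepsilon_0$ forces $Y_j=0$, contradicting $F_j\ge0$. Every solution therefore gives $\|F(Y)-Y\|_\infty<\varepsilon_0$. The network has $q=O(d)$ nodes.

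**Step 4: the game.** Let $\eta=\kappa/(2L+3)$. Represent each node $v$ by a group of $M=O(\log q)$ players, and let $S_v(a)$ be their mean action. Apply Lemma 2 to $\phi_v/L$ with $J=1$ and $w=2$. It shows that
$$f_v(a)=(1-2\eta)\,\mathbb E\,\phi_v(S(a)+\xi)$$
satisfies
$$\sum_j\operatorname{osc}_jf_v\le2L(1-\eta),\qquad |f_v(x)-\phi_v(S(x))|\le(2L+2)\eta$$
for every mixed profile $x$.

To make the payoffs computable from few values of $F$, replace the expectation over $\xi$ by an average over $N=O(n^3)$ independent samples, drawn once. Call the result $\hat f_v$. By Hoeffding's inequality and a union bound over the $q2^n$ pairs $(v,a)$, with probability at least $0.99$,
$$|\hat f_v(a)-f_v(a)|\le\eta\min\{1,L/n\}\qquad\text{for all }v,a.$$

Give player $i$ of group $v$ the payoff $u_i(a)=\frac12(1+a_i\hat f_v(a))\in[0,1]$. On the event above, the total influence is at most $L(1-\eta)+L\eta=L$. Since $\hat f_v$ does not depend on group $v$, we have $D_i(x)=\hat f_v(x)$, and hence
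$$|D_i(x)-\phi_v(S(x))|\le\kappa.$$

Let $x$ be an $\varepsilon$-equilibrium and let $r\in[\rho,2\rho]$. By (2), $\omega(r)\ge\psi(r)\ge c+2\kappa$. If $\phi_v(S(x))\ge\omega(r)$, then Lemma 1(b) gives, for each player $i$ of group $v$,
$$x_i\ge g_{c+\kappa}(r)=r+\frac{\psi(r)-c-\kappa}{\omega(r)}\ge r+\kappa.$$
The negative case is symmetric, so $S(x)$ solves the network.

**Step 5: counting.** The game uses $qM=O(d\log d)$ players, so we may take $d=\Omega(n/\log n)$. One round can be simulated exactly with $N$ queries to $F$. A learner with $T$ rounds thus finds an $\varepsilon_0$-fixed point with $TN$ queries and probability at least $0.99\cdot\frac23>\frac12$. By Fact 1, $TN=2^{\Omega(d)}$, and therefore $T=2^{\Omega(n/\log n)}$. ∎

## E Omitted proofs in Section 5

**Proof of Theorem 5(a).** For $t=0,\dots,k$, let $p_i^t$ put mass $1/k$ on each of the previously chosen actions $b_i^0,\dots,b_i^{t-1}$, and spread the remaining mass uniformly. For $t<k$, probe $p^t$ and let $b_i^t$ be an action with the largest estimate. Output $p^k$.

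We have $\mathrm{TV}(p_j^t,p_j^k)\le1-t/k$ for all $j$. By (1), the action $b_i^t$ is within $\min\{1,2L(1-t/k)\}+\delta$ of optimal against $p^k_{-i}$. Averaging over $t$ bounds the regret by $\varepsilon_{\rm many}+1/k+\delta$. This is at most $\varepsilon$ for suitable constants $k$ and $\delta$. ∎

**Proof of Theorem 5(b).** Let $R=\min\{1,1/(2L)\}$, so that $\varepsilon_{\rm many}=2L\int_0^R(1-r)\,dr$. For an integer $J$, set $h=R/J$ and $r_j=R-(j-1)h$. Choose $J$ large and then $\eta\in(0,h)$ small so that, with $L'=L/(1+\eta)$,
$$2L'h\sum_{j=1}^J(1-r_j-\eta)-8L\eta>\varepsilon.\tag{10}$$
Actions are strings of $J$ symbols from an alphabet of size $\lceil2/\eta\rceil$. Thus $m$ does not depend on $n$.

*The game.* Let $k=\lfloor n^{1/(2J)}\rfloor-1$ and $M=\lfloor\sqrt n\rfloor$. Create one group of $M$ players for each $\tau\in\{0,\dots,k\}^J$, and give each player $i$ an independent uniform hidden string $\theta_i$.

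Let $T_{\tau j}(a)$ be the fraction of players $i$ in group $\tau$ whose $j$-th symbol equals $\theta_{ij}$, and set $S_{\tau j}=(T_{\tau j}-\eta)_+$. We say that these symbols and statistics have *depth* $\tau_j$. For a vector $s=(s_{\tau j})$, define
$$\Phi_0(s)=1,\qquad\Phi_{t+1}(s)=\max\{s_{\tau j}:\tau_j=t\}\quad(0\le t\le k),$$
$$P_\tau(s)=\min_j\big\{(j-1)h+\Phi_{\tau_j}(s)\big\}.$$
Each $P_\tau$ is $1$-Lipschitz. Let $\bar P_\tau$ be its smoothing from Lemma 2 with $w=1$, which applies for large $n$.

Let $\chi_{ij}(b)=1$ if the $j$-th symbol of $b$ is $\theta_{ij}$, and $\chi_{ij}(b)=-1$ otherwise. Player $i$ of group $\tau$ receives
$$u_i(a)=\frac12+L'\sum_{j=1}^J\chi_{ij}(a_i)\operatorname{clip}\big(\bar P_\tau(S(a))-\eta-(j-1)h,\,[0,h]\big).$$
This lies in $[0,1]$ because $L'R\le1/2$. For fixed $a_i$, the sum is a $1$-Lipschitz function of $\bar P_\tau$, since its terms vary on intervals with disjoint interiors. By Lemma 2(iii), the total influence is at most $L'(1+\eta)=L$.

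*Equilibria.* Let $p$ be an $\varepsilon$-equilibrium and let $s=\mathbb E_pS$. For each $j$, let $\tau_j$ be the largest $t\le k$ with $\Phi_t(s)\ge r_j$. It exists because $\Phi_0=1$. For the resulting group $\tau$, we have $P_\tau(s)\ge R$.

Replacing one player's strategy by a pure action moves $s$ by at most $1/M\le\eta$ in $\|\cdot\|_\infty$. By Lemma 2(ii), for every player $i$ of group $\tau$ and every action $b$,
$$\mathbb E_{a_{-i}\sim p_{-i}}\big|\bar P_\tau(S(b,a_{-i}))-\eta-P_\tau(s)\big|\le4\eta.$$
It follows that
$$\Big|u_i(b,p_{-i})-\tfrac12-L'h\sum_j\chi_{ij}(b)\Big|\le4L\eta.$$
Comparing each player's strategy with the action $\theta_i$, we see that the average regret in group $\tau$ is at least
$$2L'h\sum_j(1-\mathbb E_pT_{\tau j})-8L\eta.$$

Since $\mathbb E_pT_{\tau j}\le s_{\tau j}+\eta$, inequality (10) forces $s_{\tau j}\ge r_j$ for some $j$. Then $\Phi_{\tau_j+1}(s)\ge r_j$, and the maximality of $\tau_j$ gives $\tau_j=k$. Thus every $\varepsilon$-equilibrium has a statistic of depth $k$ with
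$$\mathbb E_pT_{\tau j}\ge s_{\tau j}\ge h>\eta.\tag{11}$$

*Hiding.* Fix the seed of a learner with $k$ batches and polynomially many rounds. In a simulated run, answer batch $t$ after setting every statistic $S_{\tau j}$ of depth at least $t-1$ to zero. Then $\Phi_{t'}=0$ for all $t'\ge t$. Whenever $\tau_j\ge t$, Lemma 2(i) gives $\bar P_\tau\le(j-1)h+\eta$, so the $j$-th payoff term of group $\tau$ vanishes.

By induction, the answers in batch $t$ depend only on hidden symbols of depth at most $t-1$. The profiles in batch $t$ are therefore independent of the symbols of depth at least $t-1$, and the output $p$ is independent of those of depth $k$.

An independent guess matches a hidden symbol with probability at most $\eta/2$. By Hoeffding's inequality, each statistic that we set to zero is in fact nonzero with probability at most $e^{-M\eta^2/2}$. The same bound applies to the event $\mathbb E_pT_{\tau j}>\eta$ for each statistic of depth $k$.

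There are only polynomially many such events. With probability $1-o(1)$, the simulated run is therefore the real run, and its output violates (11). Averaging over the seed and the hidden strings gives a fixed game in which the learner fails, so more than $k=n^{\Omega(1)}$ batches are necessary. ∎

## F Limitations

The lower bounds concern the full class $\mathcal G(n,m,L)$ and do not determine the thresholds of subclasses such as $1/n$-large or polymatrix games. We do not determine the complexity exactly at the thresholds, and the middle regime has a gap of $\log^2n$. For more than two actions, we identify only the first threshold, and only in the limit of many actions.
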